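# Dimension-Free Oracle Complexity of Alternating Minimization with Arbitrary Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for two-block convex programs reach each block through subproblems with a penalty parameter $\gamma$. The choice $\gamma=0$ gives the sharp operator (generalized linear minimization), $0<\gamma<\infty$ gives a proximal step, and $\gamma=\infty$ gives a subgradient. We determine, up to absolute constants, the dimension-free accuracy attainable with any prescribed lists of parameters. The setting is Lipschitz convex blocks on a Euclidean ball, with known bounds $D$ and $R$ on a primal and a dual solution. Each call has an explicit worth $w_\epsilon(\gamma)$, and a small accuracy $\epsilon$ can be guaranteed precisely when the total worth on each block is at least of order one. A single algorithm attains the bound. The lower bound holds in high dimension for randomized methods, with no span assumption.

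Two consequences follow. First, for any fixed positive penalty, $k$ calls per block give error $\mathcal O(DR/k+(\gamma D^2+R^2/\gamma)/k^2)$, without Lipschitz continuity or bounded domains. Thus every penalty in $[\epsilon/D^2,R^2/\epsilon]$ allows the optimal complexity. Second, cheap and expensive calls do not reinforce each other. For instance, smooth convex minimization over a bounded set with $P$ projections and $S$ linear minimizations has dimension-free minimax error of order $1/(P^2+S)$.

**Keywords:** Alternating minimization · sharp operator · penalty parameter · weighted averaging · oracle complexity

## 1 Introduction

We study how much information is needed to solve the two-block convex program

$$
f^\star:=\min\big\{f(u,v):=g(u)+h(v)\ :\ Au+Bv=c,\ u\in\mathcal U,\ v\in\mathcal V\big\},\tag{1}
$$

where $c\in\mathbb R^n$. Splitting methods access the first block through subproblems

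$$
\min_{u\in\mathcal U}\Big\{g(u)-\langle s,Au\rangle+\frac\gamma2\|Au\|^2\Big\},\tag{2}
$$

and the second block in the same way.

The parameter $\gamma$ often decides what a call costs. At $\gamma=0$, (2) is the *sharp operator* of [19, 24]. It may need one eigenvector where a proximal step needs a full eigendecomposition. When (2) is solved with a stored factorization, one value of $\gamma$ is cheap and the others are expensive.

Each classical method is tied to particular values of $\gamma$. Let $D$ and $R$ bound a primal and a dual solution. Subgradient and dual subgradient methods use the two endpoints and need $\mathcal O(1/\epsilon^2)$ calls. The ergodic bound for ADMM is $\mathcal O((\gamma D^2+R^2/\gamma)/k)$ [7], which has the optimal order only for $\gamma\asymp R/D$. Tran-Dinh [19] combined the alternating minimization algorithm (AMA) of Tseng [21] with smoothing [14] and acceleration [5]. His method uses a penalty of order $\epsilon/D^2$ and targets the complexity $\mathcal O(1/\epsilon)$. It also calls both a proximal step and the sharp operator on the same block. This suggests two questions. Which penalties allow the optimal complexity? Can calls of different kinds achieve more together than they do separately?

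Lower bounds are known for subgradients [12], linear minimization [8, 9], proximal oracles of sums [23], and matrix–vector access to the constraint [15]. Sliding methods [10, 11, 18] separate the numbers of calls to *different* terms of the objective. Recent work compares weak and exact proximal oracles [3], and studies budgets of linear minimizations in online learning [1]. We are not aware of a bound for general mixtures of the calls (2) on one block. Such a bound does not follow by combining the classical instances. One projection solves the standard hard instance for linear minimization, and one sharp call can reveal the solution of the standard hard instance for subgradients.

We assign a *worth* to every call. When all scale parameters equal one, it is as follows.

| $\gamma$ | $[0,\epsilon^3]$ | $[\epsilon^3,\epsilon]$ | $[\epsilon,1/\epsilon]$ | $[1/\epsilon,1/\epsilon^3]$ | $[1/\epsilon^3,\infty]$ |
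|---|---|---|---|---|---|
| $w_\epsilon(\gamma)$ | $\epsilon^2$ | $\sqrt{\epsilon\gamma}$ | $\epsilon$ | $\sqrt{\epsilon/\gamma}$ | $\epsilon^2$ |

**Our contributions.**

a) For Lipschitz blocks on a ball, one primal-dual algorithm finds an $\epsilon$-solution as soon as the worths on each block sum to an absolute constant (Theorem 1). The parameters may come in any order and need only be revealed one at a time.

b) In the same class, for small $\epsilon$ and high dimension, no randomized method succeeds if the prescribed list on one block has small total worth (Theorem 2). This holds however many calls are allowed on the other block.

c) We obtain the optimal complexity for every fixed positive penalty, and the optimal trade-off between projections and linear minimizations. If one block is $\mu$-strongly convex and $L$-smooth, every fixed penalty in $[\mu,L]$ gives the accelerated linear rate (Section 5).

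Several ingredients are borrowed. Our potential is a form of the excessive gap [13, 20]. Moving old averaging weight onto a new proximal point is the mechanism of accelerated proximal and Lagrangian methods [6, 16]. The new step is to move a variable amount of weight, in either the primal or the dual average, so as to absorb the given penalty. The lower bound uses resisting oracles [12], convex interpolation [17], and nearly orthogonal directions [12, 23]. Its new feature is an adversary that is symmetric under Fenchel conjugation and therefore resists all kinds of calls at once.

**Paper organization.** Section 2 sets up the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives applications and Section 6 concludes. One technical proof is in the appendix.

## 2 Primal-dual framework and oracle model

All norms are Euclidean, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin.

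### 2.1 The primal-dual framework

The functions and sets in (1) are convex. Define

$$
F_1(x):=\inf\{g(u):u\in\mathcal U,\ Au=x\},\qquad F_2(x):=\inf\{h(v):v\in\mathcal V,\ c-Bv=x\}.
$$

**Assumption A.1.** The functions $F_1,F_2$ are proper and closed, and the infima are attained when finite. For known $D,R>0$, there are $x^\star\in\mathbb B_D$ and $\lambda^\star\in\mathbb B_R$ with $\lambda^\star\in\partial F_1(x^\star)$ and $-\lambda^\star\in\partial F_2(x^\star)$.

Then $f^\star=F_1(x^\star)+F_2(x^\star)$, and on $\mathcal U\times\mathcal V$,

$$
f(u,v)-f^\star\ge-R\|Au+Bv-c\|.\tag{3}
$$

**Definition 1.** A point $(u,v)\in\mathcal U\times\mathcal V$ is an *$\epsilon$-solution* if

$$
\mathrm{err}(u,v):=\max\{|f(u,v)-f^\star|,\ R\|Au+Bv-c\|\}\le\epsilon .
$$

The endpoint oracles need bounded domains or bounded subgradients. We treat them in the following class.

**Assumption A.2.** We have $A=I$, $B=-I$, $c=0$ and $\mathcal U=\mathcal V=\mathbb B_\Delta$. The functions $g,h$ are $M$-Lipschitz on $\mathbb R^n$. The constants $\Delta\ge D$ and $M\ge R$ are known.

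### 2.2 Oracle calls

A *call with parameter* $\gamma\in[0,\infty)$ on the first block solves (2) for a chosen $s$. With $x:=Au$ and $y:=s-\gamma x$, it gives $g(u)=F_1(x)$ and $y\in\partial F_1(x)$. On the second block, $c-Bv$ replaces $Au$.

Under A.2 we allow two more kinds of calls, described here for $g$.

- A call with $\gamma=\infty$ returns $y\in\partial g(x)$ at a chosen $x\in\mathbb B_\Delta$.
- A *general call* minimizes $p(x,g(x))$ over $\mathbb B_\Delta$. Here $p$ is any finite convex function that is nondecreasing in its last argument. This covers proximal steps with any parameter or metric.

Under A.2, every call returns $x$, $g(x)$ and a subgradient $y\in\partial g(x)$ that certifies the answer. For a general call this means that $-q-\theta y$ is normal to $\mathbb B_\Delta$ at $x$ for some $(q,\theta)\in\partial p(x,g(x))$. The answer is then valid for every convex function with this value and this subgradient at $x$. If several answers are valid, the oracle's selection is part of the instance.

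A method may choose its queries and output as arbitrary functions of earlier answers. It may use any finite number of random bits. A complexity is *dimension-free* if the same numbers of calls work in every dimension, with success probability at least $1/2$.

### 2.3 The worth of a call

For $0<\epsilon\le DR$, define

$$
w_\epsilon(\gamma):=\begin{cases}
\max\Big\{\dfrac{\epsilon^2}{\Delta^2R^2},\ \min\Big\{\dfrac{\epsilon}{DR},\dfrac{\sqrt{\epsilon\gamma}}{R}\Big\}\Big\},&\gamma\le R/D,\\[2ex]
\max\Big\{\dfrac{\epsilon^2}{M^2D^2},\ \min\Big\{\dfrac{\epsilon}{DR},\dfrac{\sqrt{\epsilon/\gamma}}{D}\Big\}\Big\},&\gamma>R/D.
\end{cases}\tag{4}
$$

A general call has the full worth $\epsilon/(DR)$.

In algorithms and proofs we use *normalized units*: points are divided by $D$, subgradients by $R$, and values by $DR$. Thus $D=R=1$, while $\epsilon,\gamma,\Delta,M$ stand for $\epsilon/(DR)$, $\gamma D/R$, $\Delta/D$, $M/R$. Put $\tau:=\min\{\gamma,1/\gamma\}$. Let $K:=\Delta$ if $\gamma\le1$, and $K:=M$ otherwise. Then

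$$
w_\epsilon(\gamma)=\max\big\{\epsilon^2/K^2,\ \min\{\epsilon,\sqrt{\epsilon\tau}\}\big\}.\tag{5}
$$

## 3 The primal-dual algorithm for arbitrary penalties

Block $i$ keeps a weight $T_i$, a primal average $\bar x_i$ and a dual average $\bar y_i$. A large penalty is absorbed by moving an amount $a$ of old primal weight onto the new point. A small penalty is absorbed in the same way by the dual average. For a vector $\eta$, write $\eta_1:=\eta$ and $\eta_2:=-\eta$.

---

**Algorithm 1** (*Primal-dual alternating minimization with arbitrary penalties*)

**Initialization:** Choose a target $T>0$, a closed convex set $Z\supseteq\mathbb B_1\times\mathbb B_2$, and floors $\omega(\gamma)\in[0,\frac12]$. Set $T_i:=0$ and $\bar x_i:=\bar y_i:=0$.

**While** $\min\{T_1,T_2\}<T$:

1. Take a block $i$ of smallest weight. Let $\gamma$ be its next parameter, and put $\tau:=\min\{\gamma,1/\gamma\}$.
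2. Let $(\hat\xi,\hat\eta)$ maximize over $Z$ the function
$$(T_1-T_2)\langle\xi,\eta\rangle-\langle\eta,T_1\bar x_1-T_2\bar x_2\rangle-\langle\xi,T_1\bar y_1+T_2\bar y_2\rangle-\|\xi\|^2-\|\eta\|^2.$$
3. Put $\alpha_0:=\min\{1,\frac12(\tau+\sqrt{\tau^2+4\tau T_i})\}$.
   - *Regular step*, if $\alpha_0\ge\omega(\gamma)$: set $\alpha:=\min\{\alpha_0,T-T_i\}$ and $a:=\min\{T_i,1/\tau-\alpha\}$.
   - *Floor step*, otherwise: set $\alpha:=\min\{\omega(\gamma),T-T_i\}$ and $a:=0$.
4. Use the call to find $x$ and $y\in\partial F_i(x)$ as follows.
   - If $\gamma>1$, solve $x+\tau(y-\hat\eta_i)=\dfrac{a\bar x_i+\alpha\hat\xi}{a+\alpha}$, and set $(a_x,a_y):=(a,0)$.
   - If $\gamma\le1$, solve $y+\tau(x-\hat\xi)=\dfrac{a\bar y_i+\alpha\hat\eta_i}{a+\alpha}$, and set $(a_x,a_y):=(0,a)$.
5. Set $T_i:=T_i+\alpha$, and then
$$\bar x_i:=\bar x_i+\tfrac{\alpha+a_x}{T_i}(x-\bar x_i),\qquad \bar y_i:=\bar y_i+\tfrac{\alpha+a_y}{T_i}(y-\bar y_i).$$
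   Update $\bar u$ (if $i=1$) or $\bar v$ (if $i=2$) with the coefficient used for $\bar x_i$.

**Output:** $(\bar u,\bar v)$.

---

Step 4 prescribes $y+\gamma x$, or $x$ itself when $\gamma=\infty$, so it is exactly one call. If $Z$ is the whole space, Step 2 is a linear system with a $2\times2$ coefficient matrix. If $Z=\mathbb B_1\times\mathbb B_2$, it reduces by symmetry to four scalar variables.

All updates in Step 5 are convex combinations, and the first update of each block has coefficient one. Since $\alpha\le1$, Step 1 maintains $|T_1-T_2|\le1$.

For the analysis, let $\bar\varphi_i$ average the values $F_i(x)$ with the weights of $\bar x_i$. Let $\bar\psi_i$ average the values $F_i^*(y)$ with the weights of $\bar y_i$. Once $T_i>0$, convexity gives $\bar\varphi_i\ge F_i(\bar x_i)$ and $\bar\psi_i\ge F_i^*(\bar y_i)$. Define

$$
\begin{aligned}
E_i(\xi,\eta)&:=T_i\big[\bar\varphi_i+\bar\psi_i-\langle\eta_i,\bar x_i\rangle-\langle\xi,\bar y_i\rangle+\langle\xi,\eta_i\rangle\big],\\
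Q(\xi,\eta)&:=E_1(\xi,\eta)+E_2(\xi,\eta)-\|\xi\|^2-\|\eta\|^2,\qquad \Psi:=\max_ZQ .
\end{aligned}\tag{6}
$$

Initially $\Psi=0$, and Step 2 computes the maximizer of $Q$. The following key estimate is proved in the appendix.

**Lemma 1.** *A regular step does not increase $\Psi$. A floor step increases it by at most $\alpha^2\|d\|^2$, where $d:=y-\hat\eta_i$ if $\gamma>1$, and $d:=x-\hat\xi$ if $\gamma\le1$.*

**Theorem 1.** *Let A.1 hold.*

*(a) Suppose each block has $k$ calls, with arbitrary parameters in $[\underline\gamma,\overline\gamma]\subset(0,\infty)$. Then Algorithm 1, with the settings given in the proof, achieves*

$$
\mathrm{err}(\bar u,\bar v)\le\max\Big\{\frac{10DR}{k},\ \frac{20\,\overline\gamma D^2}{k^2},\ \frac{20R^2}{\underline\gamma k^2}\Big\}.\tag{7}
$$

*(b) Suppose that A.2 also holds and $0<\epsilon\le DR$. If each block has a list of parameters in $[0,\infty]$ with $\sum_tw_\epsilon(\gamma_t)\ge720$, then Algorithm 1, with the settings given in the proof, returns an $\epsilon$-solution.*

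*Proof.* At termination $T_1=T_2=T$. Put $r:=\bar x_1-\bar x_2=A\bar u+B\bar v-c$. Evaluate $Q\le\Psi$ at $\xi=x^\star$ and $\eta=-2r/\|r\|$, with $\eta=0$ if $r=0$. Since $\bar\psi_i-\langle x^\star,\bar y_i\rangle\ge-F_i(x^\star)$ and $\bar\varphi_1+\bar\varphi_2\ge f(\bar u,\bar v)$, we get

$$
f(\bar u,\bar v)-f^\star+2\|r\|\le(\Psi+5)/T .
$$

Together with (3), this gives

$$
\mathrm{err}(\bar u,\bar v)\le(\Psi+5)/T.\tag{8}
$$

Next, consider a step after which $T_i<T$ still holds. It has $\alpha=\max\{\alpha_0,\omega(\gamma)\}$, and it increases $\sqrt{T_i/T}$ by at least $\alpha/(2T)$. If $\alpha_0<1$, then $\alpha_0^2=\tau(T_i+\alpha_0)$, and therefore $\sqrt{T_i+\alpha_0}-\sqrt{T_i}\ge\sqrt\tau/2$. Hence $\sqrt{T_i/T}$ increases by at least

$$
\tfrac12\max\big\{\omega(\gamma)/T,\ \min\{1/T,\sqrt{\tau/T}\}\big\}.\tag{9}
$$

A block thus reaches the target no later than when the quantities (9) sum to one.

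(a) Take $Z:=\mathbb R^n\times\mathbb R^n$, $\omega:=0$ and $T:=\min\{k/2,\underline\tau k^2/4\}$, where $\underline\tau:=\min\{\underline\gamma,1/\overline\gamma\}$. Each quantity (9) is at least $1/k$. All steps are regular, so $\Psi\le0$. In the original units, (8) becomes (7).

(b) Take $Z:=\mathbb B_1\times\mathbb B_2$, $T:=10/\epsilon$ and $\omega(\gamma):=\epsilon/(36K^2)$. By (5), the quantity (9) is at least $w_\epsilon(\gamma)/720$. So the lists suffice.

We claim that $\|d\|\le3K$ in every floor step. If $\gamma\le1$, then $\|d\|\le\Delta+1$. If $\gamma=\infty$, then $\|d\|\le M+2$. If $1<\gamma<\infty$, then $x=\hat\xi-\tau d$. Take $y_0\in\partial F_i(\hat\xi)$ with $\|y_0\|\le M$. Monotonicity gives $\langle d,y-y_0\rangle\le0$, and so $\|d\|\le\|y_0-\hat\eta_i\|\le M+2$. This proves the claim.

By Lemma 1, each step increases $\Psi$ by at most $\alpha\epsilon/4$. The weights $\alpha$ sum to $2T$, so $\Psi\le T\epsilon/2$. Now (8) gives $\mathrm{err}\le\epsilon$. $\square$

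## 4 The matching lower bound

**Theorem 2.** *Let $0<\epsilon\le2^{-10}DR$. Consider a randomized method that makes at most $N-2$ calls in total. Suppose that its calls on one block follow a prescribed list of parameters and general calls, with total worth $W\le2^{-17}$. Its calls on the other block are arbitrary. If*

$$
n\ge2^{10}N^4(\Delta/D+M/R)^4(DR/\epsilon)^2,
$$

*then there is an instance satisfying A.1 and A.2 on which, with probability greater than $1/2$, the output obeys*

$$
f(u,v)-f^\star+\tfrac R8\|u-v\|\ge2\epsilon.\tag{10}
$$

*Such an output is not an $\epsilon$-solution. In this instance, $g(x)=h(x)=M\|x\|-M\Delta/2$ whenever $\|x\|\ge\Delta$.*

### 4.1 Records

A *record* is a quadruple $(x,y,\varphi,\psi)$ with $x\in\mathbb B_\Delta$, $y\in\mathbb B_M$ and $\varphi+\psi=\langle x,y\rangle$. Its *point* is $(x,\varphi)$, and its *minorant* is $\langle y,\cdot\rangle-\psi$. It is a *record of* a convex function $G$ if $G(x)=\varphi$ and $y\in\partial G(x)$.

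Put $\vartheta:=M\Delta/2$. The *boundary records* are $(\Delta e,Me,\vartheta,\vartheta)$ with $\|e\|=1$. A *family* consists of all boundary records and finitely many others. It is *consistent* if every point lies on or above every minorant, that is, if $\varphi+\psi'\ge\langle x,y'\rangle$ for any two records. The boundary records alone are consistent. Families and consistency are preserved by the exchange

$$
(x,\varphi,\Delta)\longleftrightarrow(y,\psi,M).\tag{11}
$$

**Lemma 2.** *Take a consistent family and an $M$-Lipschitz affine function $\ell$ that lies on or below all its points. Let $G$, the* extension by $\ell$, *be the maximum of $\ell$ and all the minorants. Then $G$ is convex and $M$-Lipschitz, and $G(x)=M\|x\|-\vartheta$ for $\|x\|\ge\Delta$. Every record of the family is a record of $G$. Adding finitely many records of $G$ preserves consistency.*

*Proof.* The maximum of the boundary minorants is $M\|\cdot\|-\vartheta$. Every other piece is $M$-Lipschitz and at most $\vartheta$ on the sphere of radius $\Delta$. It is therefore at most $M\|x\|-\vartheta$ for $\|x\|\ge\Delta$. Each point lies on its own minorant and on or above all pieces, so each record is a record of $G$. Records of one convex function are consistent. $\square$

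### 4.2 Proof of Theorem 2

By symmetry, let the prescribed list belong to $g$. A *run* is the execution of the method for one value of its random bits. We answer all runs simultaneously, discarding a few along the way. The resulting instance depends on the method but not on its random bits. After padding with dummy calls, every run uses the whole list.

**Step 1: The invariant.** We maintain a consistent family for $g$ and another for $h$. Besides the boundary records, they contain the answers given to the surviving runs. A call that a surviving run has already made receives the same answer again. We also maintain vectors $\hat x,\hat y$ and a margin $\kappa$ such that

$$
\begin{aligned}
\psi-\langle\hat x,y\rangle\ge\kappa,\quad\varphi-\langle x,\hat y\rangle\ge\kappa&\qquad\text{in the family for }g,\\
\psi-\langle\hat x,y\rangle\ge\kappa,\quad\varphi+\langle x,\hat y\rangle\ge\kappa&\qquad\text{in the family for }h.
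\end{aligned}\tag{12}
$$

The left inequalities say that all minorants are at most $-\kappa$ at $\hat x$.

Initially $\kappa=\epsilon$, and $\hat x=\hat y$ is any vector of norm $\sqrt{2\epsilon}$. Between calls on $g$ we keep $\langle\hat x,\hat y\rangle=2\epsilon$. Step 7 verifies, from the step sizes alone, that throughout

$$
\|\hat x\|\le\tfrac18,\qquad\|\hat y\|\le\tfrac18,\qquad\epsilon/2\le\kappa\le\epsilon.\tag{13}
$$

Since $M,\Delta\ge1$, these bounds imply (12) for the boundary records.

**Step 2: Fresh directions.** Put $\zeta:=\epsilon/(8N)$ and $\delta:=\zeta/(M+\Delta)^2$. Each run owns at most $3N$ vectors: the $x$ and $y$ of its records, and its pending query vector, if any.

Fix an orthonormal basis of $\{\hat x,\hat y\}^\perp$. For any vector $z$, at most $\delta^{-2}$ basis vectors $e$ satisfy $|\langle e,z\rangle|>\delta\|z\|$. Hence some basis vector $e$ satisfies

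$$
|\langle e,z\rangle|\le\delta\|z\|\quad\text{for all owned vectors }z,\tag{14}
$$

except in runs of total probability at most $3N/((n-2)\delta^2)$. We discard those runs and their records, and call $e$ *fresh*.

Moving $\hat x$ and $\hat y$ by multiples of $e$ of length at most one preserves (12), provided that $\kappa$ is lowered by $\zeta$. We lower it in this way at every move.

**Step 3: Calls on $h$.** By (12), the affine function $\kappa-\langle\hat y,\cdot\rangle$ lies on or below all points for $h$. Its value at $\hat x$ is $\kappa-2\epsilon\le-\kappa$. Answer all calls on $h$ truthfully for the extension by this function. The extension is at least $\kappa-\langle\hat y,\cdot\rangle$ everywhere and at most $-\kappa$ at $\hat x$. So the new records satisfy (12). Continue until every run is waiting for its next call on $g$, or has stopped.

**Step 4: A call on $g$ of full worth $\epsilon$.** Take a fresh $e$ and replace $(\hat x,\hat y)$ by $(\hat x+2\sqrt\epsilon\,e,\ \hat y-2\sqrt\epsilon\,e)$. Now $\langle\hat x,\hat y\rangle=-2\epsilon$. As in Step 3, we can answer truthfully for the extension by $\kappa+\langle\hat y,\cdot\rangle$ and preserve (12).

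Then take another fresh $e'$ and add $2\sqrt\epsilon\,e'$ to both vectors. This restores $\langle\hat x,\hat y\rangle=2\epsilon$. Each squared norm has increased by $8\epsilon$.

**Step 5: A call on $g$ of worth $w<\epsilon$.** Suppose first that $\gamma>1$. By (5), $w\ge\epsilon^2/M^2$ and $w^2\ge\epsilon\tau$. With $b:=\epsilon/(8\sqrt w)$ we have

$$
b\le M/8,\qquad\tau b^2\le\epsilon w/64,\qquad(4\epsilon/b)^2=2^{10}w.\tag{15}
$$

For each run, let $z:=s/\gamma$, or let $z$ be the query point if $\gamma=\infty$. If $\|z\|>\Delta+\tau M$, the boundary record in the direction of $z$ is a valid answer. Otherwise, any record with $x+\tau y=z$ is valid.

Take a fresh $e$ and put

$$
\ell:=\kappa-b\delta\Delta+\langle\hat y+be,\cdot\rangle .
$$

Its slope has norm at most $M/4$, so it lies below the boundary points. By (12) and (14), it lies on or below the other points for $g$. Let $G$ be the extension by $\ell$.

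For each remaining query, solve $x+\tau y=z$ with $y\in\partial G(x)$. Then $\|x\|\le\Delta$, since otherwise $y=Mx/\|x\|$ and $\|z\|>\Delta+\tau M$. Return this record of $G$.

If $x\ne0$, the subdifferential formula for a maximum gives $y=y_0+tx$ with $t\ge0$. Here $y_0$ is a nonnegative combination, of total weight at most one, of $\hat y+be$ and slopes owned by the runs. Thus $\langle e,y_0\rangle\le b+\delta M$. From $(1+\tau t)x=z-\tau y_0$ we obtain

$$
\langle e,x\rangle\ge-\delta(\Delta+\tau M)-\tau(b+\delta M).
$$

This also holds for $x=0$. Since $\varphi=G(x)\ge\ell(x)$ and $\tau\le1$,

$$
\varphi-\langle x,\hat y\rangle\ge\kappa-\tau b^2-2b\delta(\Delta+M)\ge\kappa-\epsilon w/64-\zeta=:\kappa^+ .
$$

Now put $\hat x^+:=\hat x-(4\epsilon/b)e$, which leaves the inner product with $\hat y$ unchanged. We have $\ell(\hat x^+)\le\kappa+2\epsilon-4\epsilon\le-\kappa$. By Step 2, all old minorants are at most $-\kappa+\zeta$ at $\hat x^+$. Hence $G(\hat x^+)\le-\kappa^+$, and the same bound holds for the new minorants. So (12) holds with $\hat x^+$ and $\kappa^+$.

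If $\gamma\le1$, the call asks for $y+\tau x=s$, with a boundary answer when $\|s\|>M+\tau\Delta$. Apply the exchange (11) to the family for $g$, and exchange $\hat x$ with $\hat y$. This preserves the first line of (12) and $\langle\hat x,\hat y\rangle$. The argument above then applies, and it moves $\hat y$ instead of $\hat x$. In both cases the family for $h$ is affected only by a move along a fresh direction.

**Step 6: The instance.** When the runs have produced their outputs $(u,v)$, add a subgradient call on $h$ at $v$ and one on $g$ at $u$. Answer the first by Step 3. Answer the second by Step 4, with $\sqrt{2\epsilon}\,e'$ in the last move. We end with $\langle\hat x,\hat y\rangle=0$.

Let $g$ and $h$ be the extensions of their families by $\langle\hat y,\cdot\rangle-\kappa$ and $-\langle\hat y,\cdot\rangle-\kappa$, respectively. By Lemma 2, all answers given to surviving runs are valid for this instance. By (12),

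$$
g(\hat x)=h(\hat x)=-\kappa,\qquad\hat y\in\partial g(\hat x),\qquad-\hat y\in\partial h(\hat x).
$$

Thus A.1 and A.2 hold with $(x^\star,\lambda^\star)=(\hat x,\hat y)$, and $f^\star=-2\kappa$. For a surviving run, (12) also gives $g(u)+h(v)\ge2\kappa+\langle\hat y,u-v\rangle$. With (13), this yields (10).

**Step 7: Accounting.** Every move is orthogonal to the current $\hat x$ and $\hat y$. By Steps 4 and 6 and by (15), each squared norm is at most

$$
2\epsilon+2^{10}W+6\epsilon\le2^{-6}.
$$

We use at most $2N$ fresh directions. So $\kappa$ falls by at most $2N\zeta+\epsilon W/64<\epsilon/2$, which proves (13). The discarded runs have probability at most $6N^2/((n-2)\delta^2)$. This is less than $1/2$ by the assumption on $n$. $\square$

## 5 Applications

### 5.1 A fixed penalty

**Corollary 1.** *Let $0<\gamma<\infty$ and $\epsilon\le2^{-10}DR$. Under A.1, if every call has parameter $\gamma$, the dimension-free number of calls per block needed for an $\epsilon$-solution is*

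$$
\Theta\Big(\frac{DR}{\epsilon}+D\sqrt{\frac\gamma\epsilon}+\frac{R}{\sqrt{\gamma\epsilon}}\Big).
$$

*Proof.* The upper bound is (7). For the lower bound, apply Theorem 2 with $\Delta$ and $M$ so large that the first terms in (4) are inactive. $\square$

Up to constant factors, the optimal order $DR/\epsilon$ is therefore available exactly for $\epsilon/D^2\le\gamma\le R^2/\epsilon$. Tuned ADMM sits at the geometric center of this interval. The smoothing parameter of [19] sits at its left end.

### 5.2 Mixing cheap and expensive calls

For the three basic kinds of calls, the order need not be prescribed.

**Lemma 3.** *Suppose that, on one block, a randomized method makes at most $P$ general calls and at most $S$ further calls, each a sharp or subgradient call of worth at most $w_0$. Their order may be adaptive. If $\epsilon/(DR)\le2^{-21}$ and $P\epsilon/(DR)+Sw_0\le2^{-21}$, then the conclusion of Theorem 2 holds in all sufficiently large dimensions, for any fixed bound on the calls to the other block.*

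*Proof.* In normalized units we may assume $w_0\le\epsilon$. Put $m:=\lceil\epsilon/w_0\rceil$. Let a *round* consist of $m$ repetitions of the (at most two) permitted endpoint calls, followed by one general call. Its worth is at most $2mw_0+\epsilon\le5\epsilon$.

Simulate the method on successive rounds, filling unused slots with dummy calls. Until the method stops, each round serves a general call or at least $m$ endpoint calls. So at most $P+S/m+1$ rounds are needed. Their total worth is at most $5(P\epsilon+Sw_0+\epsilon)\le2^{-17}$, and Theorem 2 applies. $\square$

**Corollary 2.** *Let A.1 and A.2 hold with $\Delta=D$ and $M=R$. Allow each block $P$ general calls and $S$ sharp or subgradient calls. Then the dimension-free minimax error is $\Theta(DR/(1+P+\sqrt S))$.*

*Proof.* The lower bound is Lemma 3 with $w_0=\epsilon^2/(DR)^2$. For the upper bound, apply Theorem 1(b) with $\epsilon:=1440DR/(P+\sqrt S)$, using $\gamma=R/D$ for the general calls. If $P+\sqrt S<1440$, output $u=v=0$ instead, which has error at most $2DR$. $\square$

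In particular, subgradients of a block and of its conjugate together give no better rate than either kind alone.

**Corollary 3.** *Consider minimizing an $L$-smooth convex function over a compact convex set $\mathcal K\subseteq\mathbb B_\rho$, with output in $\mathcal K$. Allow $P$ projections onto $\mathcal K$ and $S$ linear minimizations over $\mathcal K$, where $P+S\ge1$. Allow any fixed number, at least $P+S$, of first-order calls to the objective. Then the dimension-free minimax objective error is $\Theta(L\rho^2/(P^2+S))$.*

*Proof.* The upper bound is attained by the better of FISTA [2] and the Frank–Wolfe method [8].

For the lower bound, take $D=R=\Delta=M=1$ and $\epsilon:=2^{-22}/(P+\sqrt S)$. Let $g,h$ have the form in Theorem 2, so that $|h|\le\frac12$ on $\mathbb B_1$. Consider

$$
\mathcal K:=\{(x,t):x\in\mathbb B_1,\ h(x)\le t\le\tfrac12\}\subseteq\mathbb B_2,
$$

with objective $g_\epsilon(x)+t$, where $g_\epsilon(x):=\min_z\{g(z)+\|z-x\|^2/(2\epsilon)\}$. This objective is $(1/\epsilon)$-smooth, and $g-\epsilon/2\le g_\epsilon\le g$. Its oracles can be simulated as follows.

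- A value and gradient of $g_\epsilon$ take one call on $g$ if $\|x\|\le1+\epsilon$. Otherwise they are known in advance.
- Minimizing $\langle q,x\rangle+\theta t$ over $\mathcal K$ takes one sharp call on $h$ if $\theta>0$. Otherwise a solution lies on the known face $\mathbb B_1\times\{\frac12\}$.
- The projection of $(z,t_0)$ lies on that face if $t_0\ge\frac12$. Otherwise it takes one general call on $h$, with $p(x,t):=\|x-z\|^2+(t-t_0)_+^2$.

Apply Lemma 3 to the simulating method, with the budget on $h$ and the output $u=v=x$. By (10), with probability greater than $1/2$ the output is infeasible or has objective error at least $3\epsilon/2=\frac32L\epsilon^2$, where $L=1/\epsilon$. Rescaling gives general $L$ and $\rho$. $\square$

### 5.3 Strongly convex objectives

For strongly convex $g$, the complexity stated in [19] is $\mathcal O(1/\sqrt\epsilon)$, with one proximal and one sharp call on $h$ per iteration. The order of the proximal count cannot be reduced unless order $1/\epsilon^2$ sharp calls are made.

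**Corollary 4.** *Let the constraint be $u=v$ with $\mathcal U=\mathcal V=\mathbb B_\Delta$. Let $g$ be $\mu$-strongly convex and $h$ be $R$-Lipschitz. If $\epsilon\le\min\{\mu\Delta^2,2^{-42}R^2/\mu\}$, every dimension-free method needs, on $h$, either $\Omega(R/\sqrt{\mu\epsilon})$ general calls or $\Omega(R^2\Delta^2/\epsilon^2)$ sharp calls.*

*Proof.* Use Lemma 3 with $D:=\sqrt{\epsilon/\mu}$, $M:=R$, $w_0:=\epsilon^2/(R\Delta)^2$ and the budget on $h$. Present $g+\frac\mu2\|\cdot\|^2$ to the method. Each call on this function is simulated by one call on $g$. The added term is nonnegative and raises $f^\star$ by at most $\epsilon/2$. Thus (10) holds with $3\epsilon/2$ on the right, whereas an $\epsilon$-solution makes the left side at most $9\epsilon/8$. $\square$

If one block is also smooth, the tight Douglas–Rachford and ADMM rates of [4] halve the error in order $\max\{\gamma/\mu,L/\gamma\}$ iterations. This is $\sqrt{L/\mu}$ at $\gamma=\sqrt{\mu L}$, but $L/\mu$ at the ends of $[\mu,L]$. Restarting Algorithm 1 removes this dependence.

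**Corollary 5.** *Let A.1 hold, and let $F_1$ be $\mu$-strongly convex and $L$-smooth, with $\mu,L$ known. From any pair $(x,\lambda)$, using at most $\lceil8\sqrt{L/\mu}\,\rceil$ calls per block with arbitrary parameters in $[\mu,L]$, one can halve $\mu\|x-x^\star\|^2+\|\lambda-\lambda^\star\|^2/L$.*

*Proof.* Translate the variables and add opposite linear terms to the blocks, so that the starting pair is zero. Use $1$ and $\sqrt{\mu L}$ as the units for points and subgradients. Then $F_1$ and $F_1^*$ are both $\nu$-strongly convex with $\nu:=\sqrt{\mu/L}$, and every call has $\tau\ge\nu$.

Run Algorithm 1 with $T:=4/\nu$, $\omega:=0$ and $Z$ the whole space. By (9), it needs at most $\lceil2T\rceil$ calls per block. Lemma 1 gives $Q(x^\star,\lambda^\star)\le0$. The Fenchel–Young inequality gives $E_2(x^\star,\lambda^\star)\ge0$, while strong convexity gives

$$
E_1(x^\star,\lambda^\star)\ge\tfrac{T\nu}{2}\big(\|\bar x_1-x^\star\|^2+\|\bar y_1-\lambda^\star\|^2\big).
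$$

Hence $(\bar x_1,\bar y_1)$ is at most half as far from $(x^\star,\lambda^\star)$, in squared distance, as the origin. In the original units, this squared distance is proportional to the stated quantity. $\square$

## 6 Concluding remarks

For Lipschitz blocks on a Euclidean ball, the worths (4) determine the dimension-free complexity of every prescribed mixture of sharp, proximal and subgradient calls, up to absolute constants. Averaging can compensate for a penalty that is wrong by a factor as large as $DR/\epsilon$. Mixing kinds of calls gains only what the sum of their worths predicts.

The results have limits. Algorithm 1 needs the scale parameters, although it never needs to change the penalty. The lower bound requires high dimension, and we have not optimized the constants. For randomized methods, we have treated adaptive choices among general, sharp and subgradient calls, but not adaptive choices of arbitrary $\gamma$ charged at the worth (4). Inexact calls and Hölder-smooth blocks remain to be studied; see [22, 24] for related upper bounds.

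## Appendix: The proof of Lemma 1

Since $|T_1-T_2|\le1$, the function $Q$ is $1$-strongly concave. Put $\xi':=\xi-\hat\xi$ and $\eta':=\eta_i-\hat\eta_i$. Then, on $Z$,

$$
Q(\xi,\eta)\le\Psi-\tfrac12\big(\|\xi'\|^2+\|\eta'\|^2\big).\tag{16}
$$

Suppose that $\gamma>1$, and let $E_i^+$ denote $E_i$ after the step. Step 5 of the algorithm and the identity $F_i(x)+F_i^*(y)=\langle x,y\rangle$ give

$$
E_i^+-E_i=\alpha\langle x-\xi,y-\eta_i\rangle+a\big[F_i(x)-\bar\varphi_i-\langle\eta_i,x-\bar x_i\rangle\big].
$$

If $a>0$, then $T_i>0$ and $\bar\varphi_i\ge F_i(\bar x_i)\ge F_i(x)+\langle y,\bar x_i-x\rangle$. Put $\beta:=(a+\alpha)\tau$. The equation in Step 4 of the algorithm then yields

$$
E_i^+-E_i\le\langle y-\eta_i,\ (a+\alpha)x-a\bar x_i-\alpha\xi\rangle=-\langle d-\eta',\ \beta d+\alpha\xi'\rangle.\tag{17}
$$

In a regular step, $\beta=\min\{1,\tau(T_i+\alpha)\}$. Since $0<\alpha\le\alpha_0$, we have $\alpha^2\le\beta\le1$. By the inequality $-\langle p,q\rangle\le\frac14\|p-q\|^2$, the right side of (17) is at most

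$$
\frac\beta4\Big\|\eta'+\frac\alpha\beta\xi'\Big\|^2\le\frac\beta2\|\eta'\|^2+\frac{\alpha^2}{2\beta}\|\xi'\|^2\le\tfrac12\big(\|\xi'\|^2+\|\eta'\|^2\big).
$$

In a floor step, $\beta\le\alpha\le\frac12$. The right side of (17) is the sum of the three left sides in

$$
\beta\langle d,\eta'-d\rangle\le\tfrac14\|\eta'\|^2,\qquad-\alpha\langle d,\xi'\rangle\le\alpha^2\|d\|^2+\tfrac14\|\xi'\|^2,\qquad\alpha\langle\xi',\eta'\rangle\le\tfrac14\big(\|\xi'\|^2+\|\eta'\|^2\big).
$$

Adding (16) proves both claims for $\gamma>1$.

The expression $E_i$ is invariant under exchanging $(F_i,x,\bar x_i,\bar\varphi_i,\xi)$ with $(F_i^*,y,\bar y_i,\bar\psi_i,\eta_i)$. This exchange turns the step for $\gamma>1$ into the step for $\gamma\le1$, so the same computation completes the proof. $\square$
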